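# The Cost of the Triangle Inequality: Graph Distances That Are Easy to Approximate but Have No Tractable Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast graph alignment algorithms usually return scores that violate the triangle inequality. This has motivated a search for tractable metrics and $n$-metrics on graphs, and raises the question of whether the metric property can always be imposed at a modest loss of accuracy. We show that it cannot. We construct a class of simple $m$-node graphs on which the edit distance can be approximated within $1+o(1)$ in polynomial time. Yet, unless NP = RP, every tractable pseudometric on this class is off by a factor $m^{\Omega(1)}$, and the same holds for every power of the distance. On the families that make up the class, no tractable metric does substantially better than the one that only tests isomorphism. For $n$ graphs we find an exact threshold: the generalized triangle inequality is tractable with any constant above $1/(n-1)$, and intractable at $1/(n-1)$.

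## 1 Introduction

Let $A$ and $B$ be the adjacency matrices of two simple graphs on $m$ nodes. A permutation matrix $P$ aligns them at a cost $s(A,B,P)$, the number of node pairs on which they then disagree. The *chemical distance*, or edit distance, is

$$d(A,B)=\min_P s(A,B,P),\qquad s(A,B,P)=\tfrac12\|AP-PB\|_1. \tag{1}$$

With the Frobenius norm as the cost, one obtains $\sqrt{2d}$.

Since $d$ is NP-hard, it is usually replaced by the cost of an alignment that can be found quickly. Bento and Ioannidis (2018) observed that such scores fail the triangle inequality, and that this harms clustering. They proposed convex relaxations that are exact pseudometrics. Safavi and Bento (2019) extended this program to $n$ graphs, and asked whether metric properties can be imposed without losing tractability.

Their constructions show that tractable metrics exist, but leave open what the metric property costs in accuracy. Hardness of approximation does not address this, because it applies equally to metrics and non-metrics. We study three questions.

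1. If $d$ can be approximated well in polynomial time on a class of graphs, can it be approximated there by a polynomial-time metric?
2. If not, how much accuracy is lost? Does it help to aim for $\sqrt d$, or a smaller power?
3. Does the answer change for $n$-metrics?

The answer to the first question is no, even when the approximation ratio tends to one (Theorem 1). The loss can be nearly the largest possible, and no power helps (Theorems 1 and 2). For $n$-metrics, the answer depends sharply on the constant in the generalized triangle inequality (Theorem 3).

The lower bounds cover convex relaxations, kernels, learned embeddings, and any other polynomial-time way to define a metric. They assume NP ≠ RP. This is necessary, since otherwise $d$ itself is tractable. They are worst-case results: the class of graphs is built for the purpose, and the exponent of $m$ is small.

## 2 Related work

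Arvind et al. (2012) prove hardness of approximation for (1). Additive approximations are given by Arora et al. (2002) and, for bounded VC dimension, by Dahan et al. (2026). The best constants in generalized triangle inequalities are studied by Kiss et al. (2018) and Kiss and Marichal (2019).

Metric nearness (Brickell et al., 2008) repairs a table of scores that is given in full, whereas our table has exponential size. Jha and Raskhodnikova (2013) prove black-box lower bounds for the local repair of Lipschitz functions. Papadimitriou et al. (2008) separate approximation from *truthful* approximation. We know of no earlier complexity separation between approximating a metric and approximating it *by a metric*.

The closest result in spirit is due to Fortnow and Grochow (2011). They hide a unique witness as a period, and show that a complete invariant would reveal it to a quantum algorithm. We also hide a witness as a symmetry, but recover it classically, from any metric that roughly respects distances.

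Our proofs borrow four further ideas.

- Learning a hidden subspace from adaptive Gaussian queries goes back to the attack of Hardt and Woodruff (2013) on linear sketches.
- Our update rule is of the kind used in natural evolution strategies (Glasmachers et al., 2010).
- The encoding by power sums in Appendix B comes from the proof by OpenAI (2026) of polynomial-factor hardness of the closest vector problem. We prove the version we need in full.
- The gadgets in Appendix C follow Cai et al. (1992).

## 3 Notation and preliminaries

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $m$ | number of nodes | $\varphi,\ \ell$ | circuit, its length in bits |
| $n$ | number of graphs | $N,\ K$ | dimension and radius of a grid |
| $\Omega$ | class of graphs | $W$ | hidden vector in $\{\pm1\}^N$ |
| $d,\ \tilde d$ | distance (1), a score for it | $D$ | candidate metric |

Only graphs of equal size are compared. Unmarked norms are Euclidean for vectors and operator norms for matrices. For $A_{1:n}=(A_1,\dots,A_n)$, the tuple $A^i_{1:n,n+1}$ has $A_{n+1}$ in place of $A_i$.

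**Definition 1** (Safavi and Bento, 2019). A *pseudo $(C,n)$-metric* is a non-negative symmetric function $D$ of $n$ graphs with $D(A,\dots,A)=0$ and

$$D(A_{1:n})\le C\sum_{i=1}^n D(A^i_{1:n,n+1}). \tag{2}$$

Their pseudo $n$-metrics have $C=1$. Ordinary pseudometrics have $C=1$ and $n=2$. Their $\mathcal G$-align distance, which uses consistent alignments, is

$$d_{\mathcal G}(A_{1:n})=\min_{P_1,\dots,P_n}\sum_{i<j}s(A_i,A_j,P_iP_j^\top).$$

**Definition 2.** A function $D$ is *tractable* on $\Omega$ if a randomized algorithm, given arguments from $\Omega$ and $\eta>0$, computes $D$ within $\pm\eta$ with probability at least $2/3$, in time $\mathrm{poly}(m,1/\eta)$.

This includes convex programs solved to finite precision. We use two standard results.

**Fact 1** (list decoding; Guruswami and Sudan, 2000). For $k\le\ell$, there is an injective map $\mathrm{Enc}:\{0,1\}^k\to\{\pm1\}^N$, with $\ell\le N\le\mathrm{poly}(\ell)$, for which two tasks take deterministic time $\mathrm{poly}(\ell)$. One is to evaluate Enc. The other is, given $r\in\{\pm1\}^N$, to list all $z$ with $\langle\mathrm{Enc}(z),r\rangle\ge N/(4\ell)$.

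**Fact 2** (Valiant and Vazirani, 1986). Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying input of every Boolean circuit that has exactly one. Then NP = RP.

## 4 Accurate scores without tractable metrics

**Theorem 1.** *There are a constant $c>0$ and a class $\Omega$ of simple graphs, closed under isomorphism, with the following properties.*

*(a) A deterministic polynomial-time algorithm finds, for any $A,B\in\Omega$, an alignment of cost*

$$\tilde d(A,B)\le\Big(1+\frac1{\log_2 m}\Big)\,d(A,B).$$

*(b) Let $0<\theta\le1$. Unless NP = RP, no tractable pseudometric $D$ on $\Omega$ satisfies, for all large $m$,*

$$d^{\,\theta}\le D\le m^{c\theta}\,d^{\,\theta}.$$

The case $\theta=1/2$ is the Frobenius form of the distance.

### 4.1 A first attempt: repairing the score

The score $\tilde d$ that we construct is symmetric and invariant under relabeling. There are three easy ways to turn it into a metric.

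The first takes the shortest-path closure of $\tilde d$ over a given data set. The result lies between $d$ and $\tilde d$. However, the distance between two graphs then depends on the rest of the data, so it is not a function of its arguments, as Definition 1 requires.

The second uses the discrete metric, which only records whether $\tilde d=0$.

The third uses $2+\log_2\tilde d$ on non-isomorphic pairs. This is a metric because $d\le\tilde d\le2d$, and $a+b\le2ab$ for $a,b\ge1$.

Thus the logarithm of $d$ has a tractable metric counterpart, while by Theorem 1 no power of $d$ has one. Theorem 2 below shows that the discrete metric is already close to optimal.

### 4.2 The obstruction: a hidden line

Let $\varphi$ be a circuit of length $\ell\ge2$ with at most one satisfying input, and let $N$ be as in Fact 1. If $z$ satisfies $\varphi$, put $W=\mathrm{Enc}(z)$ and, for $u\in\mathbb Z^N$,

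$$\delta(u)=\min\Big\{\|u\|_1,\ 1+\min_{t\in\mathbb Z}\|u-tW\|_1\Big\}. \tag{3}$$

If $\varphi$ is unsatisfiable, put $\delta(u)=\|u\|_1$. So $\delta$ is the grid metric, except that a jump of any length along $W$ costs $1$. It can be realized exactly by graphs.

**Lemma 1.** *There is an integer $c_1$ with the following property. For each such $\varphi$ and each integer $K\ge N$, there are an integer $\lambda\ge1$ and graphs $G_x$, $x\in\{-K,\dots,K\}^N$, on $m=K^{c_1}$ nodes, all computable in time $\mathrm{poly}(K)$, such that:*

1. *$d(G_x,G_{x'})=\lambda\,\delta(x-x')$. The identity alignment costs $\lambda\|x-x'\|_1$. Given the satisfying input, an optimal alignment can be found in polynomial time.*
2. *For graphs built from the same $K$ and different circuits, the identity alignment is optimal within a factor $1+3m^{-1/6}$.*
3. *From any relabeled copy of $G_x$, one can recover $\varphi$, $K$, $x$ and an isomorphism to $G_x$ in polynomial time.*

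The proof is in Appendix C. The *family* $\mathcal F(\varphi,K)$ consists of the graphs $G_x$ and their relabelings. The class $\Omega$ is the union of all families.

The nonzero distances in a family lie in $[\lambda,\lambda\Delta]$, where $\Delta=2KN$. The discrete metric, scaled by $\lambda\Delta$, therefore satisfies $d\le D\le\Delta d$.

**Theorem 2.** *Let $0<\varepsilon<1$. Unless NP = RP, no tractable function is, on every family with $m$ large, a pseudometric satisfying $d\le D\le\Delta^{1-\varepsilon}d$.*

On the other hand, $\delta$ is easy to approximate: whenever the jump saves a noticeable amount, the input reveals $W$.

**Lemma 2.** *Given $\varphi$ and $u$, one can in polynomial time either find the satisfying input of $\varphi$, or correctly conclude that $\|u\|_1\le(1+1/\ell)\,\delta(u)$.*

*Proof.* Suppose the inequality fails. Then $W$ exists, and a minimizer $t\ne0$ in (3) satisfies

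$$\|u-tW\|_1<\big(1-\tfrac1{2\ell}\big)\|u\|_1 .$$

In particular, $N|t|\le2\|u\|_1$. We may take $t$ to be a median of the numbers $u_iW_i$, so $t\in\{\pm u_1,\dots,\pm u_N\}$.

Put $r_i=(|u_i+t|-|u_i-t|)/(2|t|)\in[-1,1]$. Then

$$|u_i-tW_i|=\tfrac12\big(|u_i+t|+|u_i-t|\big)-|t|W_ir_i\ \ge\ |u_i|-|t|W_ir_i .$$

Summing gives $\langle W,r\rangle\ge\|u\|_1/(2\ell|t|)\ge N/(4\ell)$.

The vector $r$ is the average of $(\mathrm{sign}(r_i-\tau))_i$ over $\tau\in[-1,1]$. So one of these at most $N+1$ sign vectors also has inner product at least $N/(4\ell)$ with $W$. The algorithm tries every candidate $t$ and sign vector, applies Fact 1, and tests each listed input on $\varphi$. If none satisfies $\varphi$, the inequality holds. ∎

*Proof of Theorem 1(a).* Bounded $m$ is handled by exhaustive search. Otherwise, relabel both graphs using Lemma 1(3), and order them lexicographically. If their circuits differ, return the identity.

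If the circuits agree and $\ell\le\log_2m$, solve $\varphi$ by enumeration. If $\ell>\log_2m$, apply Lemma 2 to $x-x'$. Return an optimal alignment if a satisfying input was found, and the identity otherwise. ∎

The lower bounds rest on the following lemma, which is proved in Appendix A.

**Lemma 3.** *Let $N$ be large, $N\le K\le e^N$, and $W\in\{\pm1\}^N$. Let $f$ be a measurable function from $\{x\in\mathbb R^N:\|x\|\le K\}$ to $[0,1]$ such that*

- *(F1) $f(x)\le N^{-4}$ if $\|x\|\le N$;*
- *(F2) $f(x)=1$ if $\mathrm{dist}(x,\mathbb RW)\ge K/N$;*
- *(F3) $|f(x)-f(x')|\le N^{-4}$ if $x-x'\in\mathbb RW$.*

*There is a randomized algorithm that, given $N$, $K$, and values of $f$ to accuracy $1/\mathrm{poly}(N)$, runs in time $\mathrm{poly}(N)$ and, with probability at least $2/3$, outputs a list containing $W$ or $-W$.*

No continuity or convexity of $f$ is assumed. Also, neither the running time nor the tolerance $N^{-4}$ depends on $K$. This is what gives the exponent $1-\varepsilon$ in Theorem 2.

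## 5 The threshold for $n$-metrics

No function that is positive on some tuple $(A,\dots,A,B)$ satisfies Definition 1 with $C<1/(n-1)$, as one sees by taking $A_{n+1}=A$. The computational difficulty sits exactly at this endpoint.

**Theorem 3.** *Fix $n\ge2$.*

*(a) For every $C>1/(n-1)$, there is a tractable pseudo $(C,n)$-metric on $\Omega$ with $d_{\mathcal G}\le D\le3d_{\mathcal G}$.*

*(b) Let $C=1/(n-1)$ and $0<\theta\le1$. Unless NP = RP, no tractable pseudo $(C,n)$-metric on $\Omega$ satisfies $d_{\mathcal G}^{\,\theta}\le D\le m^{c\theta}d_{\mathcal G}^{\,\theta}$ for all large $m$.*

*Proof of (a).* Let $S(A_{1:n})=\sum_{i<j}d(A_i,A_j)$. Then $S\le d_{\mathcal G}$. Aligning all graphs through the best center, as in Gusfield (1993), gives $d_{\mathcal G}\le(n-1)\min_k\sum_id(A_i,A_k)\le2S$. By the triangle inequality,

$$\sum_iS(A^i_{1:n,n+1})=(n-2)S(A_{1:n})+(n-1)\sum_id(A_i,A_{n+1})\ge(n-1)S(A_{1:n}).$$

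Let $\eta=\min\{1/2,\ C(n-1)-1\}$. Using exact distances for bounded $m$, we may assume $\tilde d\le(1+\eta)d$. Then $D=2\sum_{i<j}\tilde d(A_i,A_j)$ has the required properties. ∎

For the lower bounds, we extract a triangle inequality from (2). Write $A^{(j)}$ for $j$ copies of $A$.

**Lemma 4.** *A pseudo $(\frac1{n-1},n)$-metric satisfies*

$$D(O,A^{(n-1)})\le D(O,B^{(n-1)})+\sum_{j=1}^{n-1}D(A^{(n-j)},B^{(j)}).$$

*Proof.* Let $b_j=D(O,A^{(n-1-j)},B^{(j)})$. For $0\le j\le n-2$, apply (2) to this tuple with $A_{n+1}=B$:

$$(n-1)b_j\le D(A^{(n-1-j)},B^{(j+1)})+(n-1-j)\,b_{j+1}+j\,b_j .$$

Hence $b_j\le b_{j+1}+D(A^{(n-1-j)},B^{(j+1)})$. Now sum over $j$. ∎

All three lower bounds follow from the next statement.

**Lemma 5.** *Fix $n\ge2$, $\theta\in(0,1]$, $\varepsilon\in(0,1)$, and an integer $\nu\ge(4+5/\theta)/\varepsilon$. Let $D$ be tractable. Suppose that, on every family with $K=N^\nu$ and $N$ large, $D$ is a pseudo $(\frac1{n-1},n)$-metric and*

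$$d(A,B)^\theta\le D(A^{(n-j)},B^{(j)})\le\big(K^{1-\varepsilon}d(A,B)\big)^\theta\qquad(0<j<n). \tag{4}$$

*Then NP = RP.*

*Proof.* Let $\varphi$ have exactly one satisfying input. We may assume that $N$ is large. Put $a=(\lambda K/(2N))^\theta\ge1$ and, rounding coordinatewise,

$$f(x)=\min\Big\{1,\ \tfrac1a\,D\big(G_0,G_{\lfloor x\rfloor}^{(n-1)}\big)\Big\}.$$

Call two grid points *near* if $\delta$ of their difference is at most $N^2$. By (4), any tuple formed from the graphs of two near points has

$$D/a\le(2N^3K^{-\varepsilon})^\theta\le N^{-5}.$$

If $\|x\|\le N$, then $\|\lfloor x\rfloor\|_1\le N^{3/2}+N$, so $\lfloor x\rfloor$ is near $0$. This gives (F1).

If $\mathrm{dist}(x,\mathbb RW)\ge K/N$, then $\delta(\lfloor x\rfloor)\ge K/N-\sqrt N\ge K/(2N)$. This gives (F2).

If $x-x'=tW$, then $\big\|\lfloor x\rfloor-\lfloor x'\rfloor-\lfloor t\rfloor W\big\|_1\le2N$, so the rounded points are near. Lemma 4, applied in both directions, gives $|f(x)-f(x')|\le nN^{-5}$. This gives (F3).

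Since $m=\mathrm{poly}(\ell)$, we can evaluate $f$ to any inverse polynomial accuracy, with negligible error probability, in time $\mathrm{poly}(\ell)$. Lemma 3 then gives a list containing $\pm W$. We decode each entry and its negative, and test the results on $\varphi$. Fact 2 completes the proof. ∎

*Proof of Theorems 1(b), 2 and 3(b).* Let $c=1/(4c_1)$, so that $m^c=K^{1/4}$. For $0<j<n$,

$$d(A,B)\le d_{\mathcal G}(A^{(n-j)},B^{(j)})\le n^2d(A,B).$$

So a function as in Theorem 3(b) satisfies (4) with $\varepsilon=1/2$ once $K$ is large. Theorem 1(b) is the case $n=2$.

For Theorem 2, apply Lemma 5 with $n=2$, $\theta=1$, and $\varepsilon/2$ in place of $\varepsilon$. Then $K^{\varepsilon/2}\ge N^9$, so $\Delta^{1-\varepsilon}\le2NK^{1-\varepsilon}\le K^{1-\varepsilon/2}$. ∎

**Remark 1.** Membership in $\Omega$ involves the promise that $\varphi$ has at most one solution. One can instead keep only the verifier circuits of a fixed language in UP, such as the decision version of factoring. By Lemma 1(3), the resulting class is recognizable in polynomial time. The same proofs then apply unless that language is in RP.

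## 6 Why a metric reveals the line: an illustrative example

Consider the simplest pseudometric that ignores the direction $W$, namely $D(x,x')=\mathrm{dist}(x-x',\mathbb RW)$. For coordinate vectors $e_i\ne e_j$,

$$D(e_i,e_j)^2=\begin{cases}2,& W_i=W_j,\\ 2-4/N,& W_i\ne W_j.\end{cases}$$

An approximation algorithm can answer $\sqrt2$ in both cases. The exact values, in contrast, determine $\pm W$.

An arbitrary metric may be nonlinear, and may stretch some directions far more than others, so the leak need not occur at these pairs. But the triangle inequality forces $D(0,\cdot)$ to be almost constant along every line parallel to $W$, including lines through points that carry no usable trace of $W$.

The algorithm of Lemma 3 keeps a Gaussian cloud of test points. It measures the directions in which $D(0,\cdot)$ grows, and shrinks the cloud in those directions. The cloud cannot shrink along $W$, so it eventually collapses toward that line.

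## 7 Moving from grids to graphs

To prove Lemma 1, we must build graphs in which a shift along $W$ is cheap, without knowing $W$. We first do this for a linear code. Let $\mathrm{wt}(v)$ be the number of nonzero entries of $v$.

**Lemma 6.** *Given $\varphi$ as in Section 4.2 and an integer $\gamma\ge1$, one can construct in time $\mathrm{poly}(\ell,\gamma)$ a prime $p>12\gamma$, an integer $w_0\ge 1$, linear equations defining a subspace $\mathcal L\subseteq\mathbb F_p^{\mathcal I}$, and a linear map $y:\mathcal L\to\mathbb F_p^N$. The numbers $p$, $w_0$ and $|\mathcal I|$ are at most $\mathrm{poly}(\ell,\gamma)$, and:*

1. *From the satisfying input, one can compute in polynomial time $v\in\mathcal L$ with $\mathrm{wt}(v)=w_0$ and $y(v)=W$.*
2. *If $v\in\mathcal L$, $\mathrm{wt}(v)\le\gamma w_0$ and $y(v)\ne0$, then $\varphi$ is satisfiable, $y(v)\in\mathbb F_pW$, and $\mathrm{wt}(v)\ge w_0$.*

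The proof is in Appendix B. Appendix C builds a graph with automorphism group $\mathcal L$, and adds a few edges that record $x$. Applying $v\in\mathcal L$ shifts $x$ by $y(v)$, at a cost proportional to $\mathrm{wt}(v)$.

## 8 Future work

Theorem 2 is nearly optimal in terms of $\Delta$, but the best exponent in terms of $m$ is open. It is also open whether the separation occurs on a familiar class, such as graphs of bounded degree, or on a polynomial-time recognizable class assuming only NP ≠ RP.

The same question can be asked for finer resource bounds. For instance, is there a metric computable in truly subquadratic time that lies within a constant factor of string edit distance?

## Appendix A. Proof of Lemma 3

Let $\mathcal K=\{x:\mathrm{dist}(x,\mathbb RW)<\|x\|/N\}$. Any $x\in\mathcal K$ has the form $tW+e$ with $|t|\ge\|x\|/(2\sqrt N)>\|e\|$, so its sign vector is $\pm W$. It therefore suffices to produce a list containing a point of $\mathcal K$.

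**Step 1: a homogeneous potential.** For $x\ne0$, define

$$\psi(x)=\log\|x\|-\int_0^{\log K}\Big(1-f\big(e^sx/\|x\|\big)\Big)\,ds .$$

Then, for $t>0$,

$$\psi(tx)=\psi(x)+\log t,\qquad \big|\psi(x)-\log\|x\|\big|\le N. \tag{5}$$

We claim that, for nonzero $x,x'$,

$$|\psi(x)-\psi(x')|\le N^{-2}\quad\text{if }x,x'\notin\mathcal K\text{ and }x-x'\in\mathbb RW. \tag{6}$$

Let $\bar f$ equal $0$ on $\|x\|<1$, equal $f$ on $1\le\|x\|\le K$, and equal $1$ on $\|x\|>K$. For large $S$ we have $\int_{-\infty}^S\bar f(e^sx)\,ds=S+\psi(x)$. Hence

$$\psi(x)-\psi(x')=\int_{\mathbb R}\big(\bar f(e^sx)-\bar f(e^sx')\big)\,ds .$$

The points $e^sx$ and $e^sx'$ are at the same distance $r$ from $\mathbb RW$, and both have norms in $[r,Nr]$. The integrand is at most $N^{-4}$ in absolute value:

- If both norms lie in $[1,K]$, this is (F3).
- If one norm is below $1$, both are below $N$, and (F1) applies.
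- If one norm exceeds $K$, then $r>K/N\ge 1$, and both values equal $1$ by (F2).

The integrand vanishes unless $1/N\le r\le K$. So the integral is at most $N^{-4}\log(KN)\le N^{-2}$ in absolute value, which proves (6).

**Step 2: Gaussian averages.** Let $g$ be a standard Gaussian vector. For an invertible matrix $L$, put

$$U(L)=\mathbb E\,\psi(Lg),\qquad \psi_L(g)=\psi(Lg)-\log\|L\|,\qquad \Gamma(L)=\mathbb E\big[\psi_L(g)(gg^\top-I)\big].$$

If $e$ is a top right singular vector of $L$, then $|\langle g,e\rangle|\le\|Lg\|/\|L\|\le\|g\|$. With (5), this gives

$$(\mathbb E\,\psi_L^4)^{1/4}\le N+O(\log N)\le2N,\qquad \big|U(L)-\log\|L\|\big|\le2N. \tag{7}$$

For symmetric $X$ we have $\mathbb E\langle X,gg^\top-I\rangle^2=2\|X\|_F^2$. By Cauchy–Schwarz, $\|\Gamma(L)\|_F\le3N$.

We next show that, for symmetric $X$ with $\|X\|_F\le1/10$,

$$U\big(L(I+X)\big)=U(L)+\langle\Gamma(L),X\rangle+O\big(N\|X\|_F^2\big), \tag{8}$$

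with an absolute implied constant. Let $\rho_X$ be the density of $(I+X)g$ relative to that of $g$, so that $U(L(I+X))-U(L)=\mathbb E[\psi_L\,(\rho_X-1)]$.

In an eigenbasis of $X$, with eigenvalues $a_i$, the density is $\prod_i\rho_{a_i}(g_i)$, where

$$\rho_a(s)=\frac1{1+a}\exp\Big(\frac{s^2}2-\frac{s^2}{2(1+a)^2}\Big)=1+a(s^2-1)+r_a(s).$$

For $|a|\le1/10$, the remainder $r_a$ has mean zero and, by Taylor's theorem, Gaussian $L_2$ norm $O(a^2)$.

Expand $\prod_i\big(1+(\rho_{a_i}-1)\big)$. Terms indexed by different subsets are orthogonal. So the squared $L_2$ norm of $\rho_X-1-\langle X,gg^\top-I\rangle$ is at most

$$\sum_iO(a_i^4)+\sum_{|S|\ge2}\prod_{i\in S}O(a_i^2)=O(\|X\|_F^4).$$

Cauchy–Schwarz and (7) now give (8).

Take $X=aI$ in (8), use (5), and let $a\to0$. This gives $\mathrm{tr}\,\Gamma(L)=1$, and hence

$$\|\Gamma(L)\|_F^2\ge1/N. \tag{9}$$

In particular, $U$ has no critical points.

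**Step 3: the algorithm.** Let $L_0=I$ and $T=10N^4$. For $0\le t<T$:

1. Draw $N^{13}$ samples of $L_tg$, and add their sign vectors to the output list.
2. Compute a symmetric $\tilde\Gamma_t$ with $\|\tilde\Gamma_t-\Gamma(L_t)\|_F\le N^{-2}$.
3. Set $L_{t+1}=L_t(I-N^{-2}\tilde\Gamma_t)$.

For item 2, let $s$ be uniform in $[0,\log K]$. The matrix

$$\Big[\log\frac{\|Lg\|}{\|L\|}-(\log K)\Big(1-f\Big(\frac{e^sLg}{\|Lg\|}\Big)\Big)\Big](gg^\top-I)$$

has mean $\Gamma(L)$ and second moment $\mathrm{poly}(N)$. By Chebyshev's inequality, polynomially many samples, with $f$ known to inverse polynomial accuracy, make all $T$ estimates valid with probability at least $0.9$. Assume that they are.

By (8) and (9), for large $N$,

$$U(L_{t+1})-U(L_t)\le-\tfrac12N^{-2}\|\Gamma(L_t)\|_F^2\le-\tfrac12N^{-3}.$$

So $U(L_T)\le U(I)-5N$, and (7) gives

$$\|L_T\|\le e^{-N}. \tag{10}$$

**Step 4: the cloud meets $\mathcal K$.** Suppose that $\Pr[L_tg\in\mathcal K]\le N^{-12}$ for all $t<T$. Let $w_t=L_t^{-1}W$. Fix $t$, and let $e=w_t/\|w_t\|$.

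Obtain $g'$ from $g$ by resampling its component along $e$. Then $L_tg-L_tg'\in\mathbb RW$, and $\mathbb E[(gg^\top-I)e\mid g']=0$. Therefore

$$\Gamma(L_t)\,e=\mathbb E\big[(\psi(L_tg)-\psi(L_tg'))\,(gg^\top-I)e\big].$$

Outside an event of probability $2N^{-12}$, the first factor is bounded by (6). On that event we use Hölder's inequality and (7). So its $L_2$ norm is at most

$$N^{-2}+4N(2N^{-12})^{1/4}\le6N^{-2}.$$

The component of $(gg^\top-I)e$ along any unit vector has second moment at most $2$. Thus $\|\Gamma(L_t)e\|\le9N^{-2}$, and $\|\tilde\Gamma_te\|\le10N^{-2}$.

Finally,

$$w_{t+1}-w_t=(I-N^{-2}\tilde\Gamma_t)^{-1}N^{-2}\tilde\Gamma_tw_t ,$$

and the inverse has norm at most $2$. So $\|w_{t+1}\|\le(1+20N^{-4})\|w_t\|$, and $\|w_T\|\le e^{200}\|W\|$. But (10) gives $\|w_T\|\ge e^N\|W\|$, a contradiction.

Hence $\Pr[L_tg\in\mathcal K]>N^{-12}$ for some $t$. The samples drawn at that step all miss $\mathcal K$ with probability at most $e^{-N}$. ∎

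*Precision.* We round each $\tilde\Gamma_t$ to $O(\log N)$ bits. The matrices $L_t$ are then rational, with condition number $2^{\mathrm{poly}(N)}$. In Lemma 5, $f$ depends only on $\lfloor x\rfloor$. Generating the random variables to polynomially many bits therefore changes a queried grid point only with exponentially small probability.

## Appendix B. Proof of Lemma 6

**Construction.** Introduce a Boolean variable for each input and gate of $\varphi$, and for each gate of a circuit computing Enc on the same inputs. This gives variables $z_1,\dots,z_q$ and $J$ constraints, each on at most three variables, whose solutions correspond bijectively to the satisfying inputs of $\varphi$. We arrange that every variable occurs in a constraint, and that in a solution $W_i=(-1)^{z_i}$ for $i\le N$.

Let $h=2\gamma J$ and $T=12h^2q$. Let $p$ be the least prime above $300(Jhq)^2$, and let $w_0=Jp$.

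A vector $v$ consists of one *table* $v_{j,b}:\mathbb F_p^2\to\mathbb F_p$ for each constraint $j$ and each assignment $b$ to its variables that satisfies it. There are at most $8J$ tables. We call $\alpha$ the *column* of the entry $(\alpha,\beta)$. With the convention $0^0=1$, the space $\mathcal L$ is defined by three sets of linear conditions.

- **(C1)** The sum $\bar v=\sum_bv_{j,b}$ is the same for all $j$.
- **(C2)** For $0\le e\le T$, the function $\alpha\mapsto\sum_\beta v_{j,b}(\alpha,\beta)\beta^e$ is given by a polynomial in $\mathbb F_p[X]$ of degree at most $eq$.
- **(C3)** For $0\le e\le T$ and each variable $i$ of constraint $j$, the polynomial giving $\alpha\mapsto\sum_\beta v_{j,b}(\alpha,\beta)(\beta-b_i)^e$ is divisible by $(X-i)^e$.

The polynomials are taken of degree less than $p$, and so are unique. For $i\le N$, choose a constraint $j$ containing $z_i$, and put

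$$y_i(v)=\sum_b(-1)^{b_i}\sum_\beta v_{j,b}(\alpha,\beta).$$

By (C2) with $e=0$, this does not depend on $\alpha$.

**Part 1.** Let $z$ be the solution. Let $Q$ have degree less than $q$, with $Q(i)=z_i$ for all $i$. For each $j$, let the table of the restriction $z|_j$ be the indicator of $\beta=Q(\alpha)$, and let the other tables vanish.

The nonzero polynomials in (C2) and (C3) are of the form $Q^e$ and $(Q-z_i)^e$. So $v\in\mathcal L$, $\mathrm{wt}(v)=Jp$, and $y(v)=W$.

**Part 2.** Suppose $\mathrm{wt}(v)\le\gamma w_0=hp/2$. Call a column *light* if all tables together have at most $h$ nonzero entries in it. More than $p/2$ columns are light. Say that two tables *conflict* if their assignments give opposite values to some variable.

*Claim.* Two conflicting tables have disjoint supports in all but at most $2h^2q$ light columns.

To prove this, let the tables $u$ and $u'$ give variable $i$ the values $0$ and $1$. Let $\mu_e$ and $\mu'_e$ be their polynomials from (C2), and form the matrices

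$$M=(\mu_{r+s})_{0\le r,s<h},\qquad M'=(\mu'_{r+s})_{0\le r,s<h}.$$

Their entries have degree at most $2hq$. So every minor of $[M\ M']$ has degree at most $2h^2q$.

We first show that the column spaces of $M$ and $M'$ over $\mathbb F_p(X)$ meet only in zero. Otherwise, $M\xi=M'\xi'\ne0$ for some $\xi,\xi'$. By Cramer's rule, the kernel of $[M\ \ {-M'}]$ has a basis whose entries are zero or signed minors. We may therefore take $\xi,\xi'$ to have polynomial entries of degree at most $2h^2q$.

Put $\Xi=\sum_s\xi_s(X)Y^s$, and define $\Xi'$ likewise. The equation $M\xi=M'\xi'$ says that

$$\sum_\beta(u\,\Xi-u'\,\Xi')(\alpha,\beta)\,\beta^r=0\qquad(0\le r<h).$$

In a light column, at most $h$ values of $\beta$ contribute. By the Vandermonde determinant, $u\,\Xi=u'\,\Xi'$ on every light column.

Let $\Lambda$ and $\Lambda'$ be the $\mathbb F_p[X]$-linear maps that send $Y^e$ to $\mu_e$ and $\mu'_e$, for $e\le T$. Thus $\Lambda(F)(\alpha)=\sum_\beta u(\alpha,\beta)F(\alpha,\beta)$. For every $R\in\mathbb F_p[Y]$ of degree at most $T-h$,

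$$\Lambda(\Xi R)=\Lambda'(\Xi'R). \tag{11}$$

Indeed, the two sides agree at all light columns, and have degree at most $2h^2q+Tq<p/2$.

Let $e_0=5h^2q$. Write $1=R_0Y^{e_0}+R_1(Y-1)^{e_0}$, with $R_0,R_1\in\mathbb F_p[Y]$ of degree less than $e_0$. Since $2e_0+2h\le T$, (11) gives, for $r<h$,

$$(M\xi)_r=\Lambda(\Xi Y^r)=\Lambda\big(\Xi\,Y^rR_0\,Y^{e_0}\big)+\Lambda'\big(\Xi'\,Y^rR_1\,(Y-1)^{e_0}\big).$$

The first argument on the right is an $\mathbb F_p[X]$-combination of powers $Y^e$ with $e_0\le e\le T$. The second is such a combination of powers $(Y-1)^e$. By (C3), both terms are divisible by $(X-i)^{e_0}$.

But $(M\xi)_r$ has degree at most $2h^2q+2hq<e_0$. So $M\xi=0$, a contradiction. Hence

$$\mathrm{rank}\,[M\ M']=\mathrm{rank}\,M+\mathrm{rank}\,M' .$$

Evaluating at $X=\alpha$ preserves the rank on the left for all but at most $2h^2q$ values of $\alpha$, and never increases the ranks on the right.

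In a light column, let $S$ and $S'$ be the supports of $u$ and $u'$. Then $M(\alpha)=V\,\mathrm{diag}(u(\alpha,\beta))_{\beta\in S}\,V^\top$, where $V$ has the independent columns $(1,\beta,\dots,\beta^{h-1})^\top$, $\beta\in S$. So $M(\alpha)$ has the same column space as $V$, and similarly for $M'(\alpha)$.

The three evaluated ranks are therefore $|S\cup S'|$, $|S|$ and $|S'|$. Outside the exceptional columns we get $|S\cup S'|\ge|S|+|S'|$, which proves the claim.

Since $(8J)^2\cdot2h^2q<p/2$, there is a column $\alpha$ in which all conflicting tables have disjoint supports. Suppose $v_{j,b}(\alpha,\beta)\ne0$. The other tables of constraint $j$ conflict with this one, so $\bar v(\alpha,\beta)=v_{j,b}(\alpha,\beta)\ne0$. By (C1), every constraint has a table that is nonzero at $(\alpha,\beta)$. These tables do not conflict, so their assignments combine into a solution.

If $y(v)\ne0$, column $\alpha$ has a nonzero entry, so a solution $z$ exists. It is unique, so only the tables $v_{j,z|_j}$ can be nonzero in this column, and each equals $\bar v$ there. Thus

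$$y(v)=tW,\qquad t=\sum_\beta\bar v(\alpha,\beta)\ne0 .$$

By (C2) with $e=0$, each of these $J$ tables sums to $t$ in every column. Hence $\mathrm{wt}(v)\ge Jp$. ∎

## Appendix C. Proof of Lemma 1

Apply Lemma 6 with $\gamma=2KN$, and set $\lambda=2w_0$.

**A graph with automorphism group $\mathcal L$.** Take the equations of $\mathcal L$, whose unknowns we call *table unknowns*. For each $i\le N$, add $w_0$ *readout unknowns*, each constrained to equal $y_i(v)$.

Introduce unknowns for partial sums, so that every equation has the form $\zeta=0$, or $\zeta''=\zeta'+a\zeta$ with three distinct unknowns. The table unknowns determine all the others, so the solution space is still isomorphic to $\mathcal L$.

Build a colored graph as follows, using new colors for every unknown and every equation.

- Each unknown has a *fiber* of nodes indexed by $\mathbb F_p$. Join $a$ to $a+1$ by a path whose two inner nodes have two further colors, in a fixed order. This orients the resulting cycle.
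- For an equation $\zeta=0$, recolor node $0$ of the fiber of $\zeta$.
- For an equation on three unknowns, add one node for each of its $p^2$ solutions, adjacent to the three corresponding fiber nodes.

A color-preserving automorphism translates each fiber. A vector of translations extends to such an automorphism exactly when it solves all the equations, and the extension is unique.

Number the colors $1,2,\dots$, attach to each node a pendant path whose length is its color, and forget the colors. Call the result $H$. The colored graph has minimum degree at least two, so it is the 2-core of $H$, and its colors can be read from $H$. Therefore $\mathrm{Aut}(H)\cong\mathcal L$.

This group has odd order. So no two nodes of $H$ have the same neighborhood, since swapping them would be an automorphism of order two.

**Recording $x$.** Let $S_x\subseteq V(H)$ contain node $0$ of every table fiber, and the arc $x_i+\{1,\dots,(p-1)/2\}$ of every readout fiber for $i$. Let $\sigma_v$ be the automorphism given by $v\in\mathcal L$. Let $u=x-x'$, and let $|a|_p$ be the distance from $a$ to $p\mathbb Z$. Then

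$$|\sigma_v(S_x)\,\triangle\,S_{x'}|=2\,\mathrm{wt}(v)+2w_0\sum_{i=1}^N|u_i+y_i(v)|_p . \tag{12}$$

At $v=0$ this equals $\lambda\|u\|_1$. So a minimizer has $\mathrm{wt}(v)\le w_0\|u\|_1\le\gamma w_0$.

By Lemma 6(2), we need only consider $v=0$, and vectors with $y(v)=-tW\ne0$ and weight at least $w_0$. By Lemma 6(1), weight $w_0$ is attained for every $t\ne0$ when $W$ exists.

Represent $t$ by an integer with $|t|<p/2$. If $|t|>4K$, every term of the sum in (12) exceeds its value at $v=0$, so such $t$ can be ignored, as they can in (3). If $|t|\le4K$, there is no wrap-around, because $6K<p/2$. Therefore

$$\min_{v\in\mathcal L}|\sigma_v(S_x)\,\triangle\,S_{x'}|=\lambda\,\delta(u). \tag{13}$$

**The graphs $G_x$.** Let $\kappa=3|V(H)|+3$. Replace each node of $H$ by a *block* of $\kappa$ independent nodes, and each edge by a complete bipartite graph. Call the result the *core*. Since $\ell\le N\le K$, it has at most $m_0=K^{c_0}$ nodes, for an absolute integer $c_0\ge2$. Place it among the first $m_0$ of $m=m_0^6$ nodes.

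Pad the description of $\varphi$ with $10\cdots0$ to a string $(\varphi_1,\dots,\varphi_{K+1})$, and let $R=m_0^3$. For each $i$, reserve a center and $R(2i+1)$ further nodes, at positions that depend only on $K$ and $i$. Join the center to the first $R(2i+\varphi_i)$ of them. All unused nodes are isolated. Call this graph $Z$.

The graph $G_x$ is $Z$ with one extra edge, between the first two nodes, in each block belonging to $S_x$.

**Part 1.** The identity costs $|S_x\triangle S_{x'}|=\lambda\|u\|_1\le|V(H)|$. Each graph has at most $|V(H)|$ extra edges. So an optimal alignment $\pi$, viewed as an alignment of $Z$ with itself, has at most $3|V(H)|=\kappa-3$ disagreements.

In $Z$, core nodes have degrees in $[\kappa,m_0]$. All other nodes have degree at most $1$ or at least $2R$. Hence $\pi$ preserves the core.

Two nodes of one block have equal neighborhoods in $Z$, while two nodes of different blocks are distinguished by at least $\kappa-2$ other nodes. Hence $\pi$ maps blocks to blocks. The induced permutation of $V(H)$ is an automorphism $\sigma_v$, since otherwise there would be $\kappa^2$ disagreements.

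The cost of $\pi$ is thus at least $|\sigma_v(S_x)\triangle S_{x'}|$. Conversely, for every $v$ this cost is attained by mapping each block in order. Part 1 follows from (13). Given the satisfying input, a minimizer is found by trying all multiples of the vector in Lemma 6(1).

**Part 2.** Suppose the two padded strings differ in $\chi\ge1$ places. The identity costs at most $R\chi+m_0^2$.

At each such place, the degree of the center in the first graph differs by at least $R$ from every degree in the second graph. So every alignment has at least $R$ disagreements at each of these $\chi$ centers. At most $\binom\chi2\le m_0^2$ of them are counted twice, so $d\ge R\chi-m_0^2$. The ratio is at most $(m_0+1)/(m_0-1)\le1+3m^{-1/6}$.

**Part 3.** The number of nodes gives $K$. The degrees give $\varphi$, the stars and the core. Two core nodes lie in the same block exactly when their neighborhoods differ in at most two nodes. We thus recover a copy of $H$ with its marked set, and from it the colors, the fibers and their orientations.

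Choose an arbitrary origin in each fiber. It remains to find one offset per fiber. Each equation gadget imposes an affine linear condition on these offsets. So does the requirement that the marked node of each table fiber be $0$.

This system has a solution, because the input is a copy of some $G_x$. The solution is unique, because the table unknowns determine all the others. Gaussian elimination finds it. The arcs then display $x$, and the labeling extends to an isomorphism with $G_x$. ∎
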